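\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{asp}{Assumption}[subsection]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\cF}{\mathcal{F}}

\title[A Short Proof for Zeroth-order Covariance Estimation]{A Short Proof for
Online Covariance Estimation in the Averaged Zeroth-order Stochastic Gradient
Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Confidence sets for the averaged zeroth-order stochastic gradient algorithm
require an estimate of its asymptotic covariance matrix. Jin, Xiao and
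Balasubramanian bounded the error of an online batch-means estimator of this
matrix, by comparing the algorithm with an auxiliary linear recursion and
estimating sums of matrix products. We give a short, self-contained proof of
their theorem that needs neither step. The error of each iterate is written as a
martingale difference, plus a telescoping term, plus a small remainder, and this
identity is summed over each batch. The proof recovers the stated dependence on
the smoothing parameter. It also doubles the exponent of the bias term, so that
for step sizes of order $k^{-\alpha}$ and suitable batches the rate improves from
$n^{-(1-\alpha)/4}$ to $n^{-(1-\alpha)/3}$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Suppose that we wish to locate
\begin{equation}\label{eq:problem}
x^*=\arg\min_{x\in\R^d}\{f(x)=\E[F(x,\zeta)]\},
\end{equation}
and that we can observe values of the random function $F(\cdot,\zeta)$ but not
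its gradient. A classical approach \cite{KW52,NS17} runs stochastic gradient
descent with finite differences in place of gradients. When the differences are
taken along Gaussian directions at a fixed scale $\nu$, the Polyak-Ruppert average
\cite{Rup88,PJ92} of the iterates is asymptotically normal around the minimizer of
a smoothed version of $f$. The limiting covariance matrix $\tilde V$ is unknown,
and has to be estimated before a confidence set can be reported.

Jin, Xiao and Balasubramanian \cite{JXB21} estimate it by the online batch-means
estimator $\widehat\Sigma_n$ of \cite{ZCW23}. Take step sizes $\eta k^{-\alpha}$
with $\frac12<\alpha<1$, start the $m$-th batch at time
$\lfloor Cm^\beta\rfloor$, and assume that
\[
\gamma\coloneqq(1-\alpha)\beta-1>0 .
\]
Their main result \cite[Theorem 3.1]{JXB21} states that, for fixed $\nu>0$ and a
sufficiently large number $M$ of batches,
\begin{equation}\label{eq:jxb}
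\E\|\widehat\Sigma_n-\tilde V\|\lesssim
\kappa_\nu M^{-\alpha\beta/4}+\sqrt{1+\nu^2+\nu^4}\,M^{-1/2}
+\sqrt{1+\nu+\nu^2}\,M^{-\gamma/2}.
\end{equation}
Here $\kappa_\nu\ge1$ is an explicit expression in $\nu$ and in moments of the
oracle (see Remark~\ref{rmk:assumptions}). The purpose of this note is to give a
simple proof of \eqref{eq:jxb}.

\subsection{Our Contributions}
The argument in \cite{JXB21} introduces a linear recursion driven by the same
noise, solves it in terms of matrix products, proves the bound for that recursion,
and then transfers the bound to the algorithm. It takes six intermediate lemmas,
four quoted technical lemmas, and moment bounds from \cite{CLTZ20}. We work with
the iterates directly.
\begin{itemize}[leftmargin=0.16in]
\item We derive \eqref{eq:jxb} from a one-step identity
(Lemma~\ref{lem:identity}). The proof has no auxiliary linear process, no
estimates of matrix products, and no expansion into fourfold sums. The moment
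bounds for the iterates are proved along the way, and only textbook facts are used
without proof.
\item The same proof gives more (Theorem~\ref{thm:main}). The first term of
\eqref{eq:jxb} disappears, $M^{-\gamma/2}$ becomes $M^{-\gamma}$, and we obtain a
bound for every $n\ge1$ and every $\nu>0$.
\end{itemize}

\subsection{Motivating Example}
The mechanism is visible in the scalar recursion $x_k=(1-\eta)x_{k-1}+\eta\xi_k$,
with a small constant step size and independent standardized noise. Putting
$y_k=(\eta^{-1}-1)x_k$ turns it into $x_k=\xi_k+y_{k-1}-y_k$. A sum of $b$
consecutive iterates is therefore a sum of $b$ independent variables plus two
boundary terms, each of size $\eta^{-1/2}$. Its square, divided by $b$, has a bias
of order $1/(b\eta)$, and an average of $M$ such squares fluctuates by $M^{-1/2}$.
With $\eta\approx n^{-\alpha}$ and $b=n/M$, these are the two terms of
Theorem~\ref{thm:main}. A nonlinear gradient and a decreasing step size only add a
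remainder to the identity.

\subsection{Related Works on Batch-Means Covariance Estimation}
Batch means were brought to stochastic gradient descent in \cite{CLTZ20}. The
online estimator studied here is due to \cite{ZCW23}, who adapted a construction
of \cite{Wu09} for stationary sequences. Both \cite{CLTZ20} and \cite{ZCW23} argue
through the auxiliary linear recursion, and \cite{JXB21} follows them. The rate
$n^{-(1-\alpha)/4}$ has since been extended, in some cases up to logarithms, to
Markovian data \cite{RB23}, nonsmooth problems \cite{JRB25} and manifolds
\cite{GJN26}. Other batching schemes are studied in \cite{SSV25,SSMN25}, and
inference for Kiefer-Wolfowitz methods in \cite{CLLZ21}.

The exponent $(1-\alpha)/3$ has appeared before. In the scalar mean estimation
model, \cite[Proposition 3.1]{ZCW23} shows that a non-overlapping version of the
estimator has mean squared error of exact order $M^{-1}+M^{-2\gamma}$. Ni and Huo
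\cite{NH26} state the rate $n^{-(1-\alpha)/3}$ for a non-overlapping estimator in
the first-order setting with sub-Gaussian noise. Their argument uses a linearized
process, frozen step sizes, a Lyapunov equation and a matrix Bernstein inequality
under mixing. We obtain this exponent for the overlapping estimator of
\cite{JXB21}, with four moments. A different, de-biased estimator attains
$n^{-(1-\alpha)/2}\sqrt{\log n}$ with eight moments \cite{WZLW26}.

Our ingredients are classical. Dividing the recursion by the step size and summing
by parts is a standard way to analyze the averaged iterate; see, for example,
\cite{BM11}. The resulting identity is a martingale-coboundary decomposition in
the spirit of Gordin \cite{Gor69}. Martingale approximation is a familiar tool for
long-run variance estimators \cite{Wu09}, and \cite{SSMN25} compare batch means of
the iterates with batch means of the noise for linear stochastic approximation.
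Our contribution is to combine these devices batch by batch on the nonlinear
iterates, which makes the rest of the usual proof unnecessary.

Section~\ref{sec:decomp} contains the assumptions, the moment bounds and the
identity. Section~\ref{sec:online} states the main theorem and deduces
\eqref{eq:jxb} from it. Complete proofs are in the appendix.

\vspace{0.1in}
\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a
vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.
For a random vector $X$, put $|X|_p=(\E\|X\|^p)^{1/p}$. The constant $c$, which may
change from line to line, and the constants hidden in $\lesssim$ and $\asymp$
depend only on $d$, $\|x_0-x^*\|$, the sequence of batch starting times, and the
constants and moments in the assumptions below. They never depend on $\nu$, on $n$,
or on a running index.

\section{Martingale Decomposition of the Zeroth-order Gradient
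Algorithm}\label{sec:decomp}

\subsection{Preliminaries}
Let $u\sim N(0,\Id)$ be independent of $\zeta$, and let $(\zeta_k,u_k)_{k\ge1}$ be
independent copies of $(\zeta,u)$. Let $\cF_k$ be generated by the first $k$ pairs,
and write $\E_k=\E[\,\cdot\,|\cF_k]$. Given $\nu>0$ and $x_0\in\R^d$, the gradient
estimator is
\[
G_\nu(x,\zeta,u)=\frac{F(x+\nu u,\zeta)-F(x,\zeta)}{\nu}\,u ,
\]
and the algorithm is
\begin{equation}\label{eq:alg}
x_k=x_{k-1}-\eta_kG_\nu(x_{k-1},\zeta_k,u_k),\qquad
\bar x_n=\frac1n\sum_{k=0}^{n-1}x_k .
\end{equation}

\begin{asp}\label{as:f}
We have $f\in C^2(\R^d)$ and $\mu\Id\preceq\nabla^2f(x)\preceq L\Id$ for all $x$,
where $0<\mu\le L$.
\end{asp}

\begin{asp}\label{as:F}
The function $F(\cdot,\zeta)$ is differentiable and its gradient is
$H(\zeta)$-Lipschitz. Both $\E H(\zeta)^4$ and $\E\|\nabla F(x^*,\zeta)\|^4$ are
finite.
\end{asp}

\begin{asp}\label{as:step}
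The step sizes are $\eta_k=\eta k^{-\alpha}$, with $\eta>0$ and
$\frac12<\alpha<1$.
\end{asp}

These three assumptions are in force throughout. They hold whenever the theorem of
\cite{JXB21} gives a finite bound, as we check in Remark~\ref{rmk:assumptions}.
The algorithm minimizes the smoothed objective $f_\nu(x)=\E f(x+\nu u)$, whose
minimizer we denote by $x_\nu^*$. Our first lemma collects standard facts about
Gaussian smoothing (compare \cite{NS17,JXB21}).

\begin{lemma}\label{lem:oracle}
We have $\E G_\nu(x,\zeta,u)=\nabla f_\nu(x)$ and
$\mu\Id\preceq\nabla^2f_\nu(x)\preceq L\Id$ for all $x$. Moreover, for all $x,x'$,
\begin{align*}
\|\nabla^2f_\nu(x)-\nabla^2f_\nu(x')\|&\lesssim\nu^{-1}\|x-x'\|, &
\|x_\nu^*-x^*\|&\lesssim\nu,\\
|G_\nu(x,\zeta,u)-G_\nu(x',\zeta,u)|_4&\lesssim\|x-x'\|, &
|G_\nu(x_\nu^*,\zeta,u)|_4&\lesssim1+\nu .
\end{align*}
\end{lemma}

Put $A=\nabla^2f_\nu(x_\nu^*)$ and $\Delta_k=x_k-x_\nu^*$, and define
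\begin{align*}
\xi_k&=\nabla f_\nu(x_{k-1})-G_\nu(x_{k-1},\zeta_k,u_k),\\
g_k&=-G_\nu(x_\nu^*,\zeta_k,u_k),\\
r_k&=A\Delta_{k-1}-\nabla f_\nu(x_{k-1}).
\end{align*}
The noise satisfies $\E_{k-1}\xi_k=0$. Its values $g_k$ at the minimizer are
centered and i.i.d., and the Taylor remainder $r_k$ is $\cF_{k-1}$-measurable. The
matrix to be estimated is
\[
\tilde V=A^{-1}S_\nu A^{-1},\qquad S_\nu=\E[g_1g_1^T].
\]
We need the usual moment bounds (compare \cite{BM11,CLTZ20}), with their dependence
on $\nu$.

\begin{lemma}\label{lem:moments}
For all $k\ge1$,
\begin{gather*}
|\Delta_{k-1}|_4+|\xi_k-g_k|_4\lesssim(1+\nu)k^{-\alpha/2},\qquad
|\xi_k|_4+|g_k|_4\lesssim1+\nu,\\
|r_k|_2\lesssim\nu^{-1}(1+\nu)^2k^{-\alpha}.
\end{gather*}
\end{lemma}

\subsection{The Telescoping Identity}
The following lemma is the general form of the motivating example.

\begin{lemma}\label{lem:identity}
Let $y_k=(\eta_{k+1}^{-1}\Id-A)\Delta_k$ for $k\ge0$, and
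$e_k=r_k+(\eta_{k+1}^{-1}-\eta_k^{-1})\Delta_k$ for $k\ge1$. Then, for $k\ge1$,
\begin{align}
A\Delta_k&=\xi_k+y_{k-1}-y_k+e_k,\label{eq:identity}\\
y_k&=P_k(y_{k-1}+r_k+\xi_k),\label{eq:yrec}
\end{align}
where $P_k$ is a deterministic matrix with $\|P_k\|\le1-\mu\eta_k+c/k$. Moreover,
\[
|y_{k-1}|_4\lesssim(1+\nu)k^{\alpha/2},\qquad
|e_k-r_k|_2\lesssim(1+\nu)k^{\alpha/2-1}.
\]
\end{lemma}

Summing \eqref{eq:identity} over $1\le k\le n$ gives
\begin{equation}\label{eq:mean}
nA(\bar x_n-x_\nu^*)=\sum_{k=1}^n\xi_k+y_0-y_n+\sum_{k=1}^ne_k
+A(\Delta_0-\Delta_n).
\end{equation}
If one averages $x_1,\dots,x_n$ instead, as in \cite[Algorithm 1]{JXB21}, the last
term is absent and nothing else in this note changes.

\subsection{Central Limit Theorem}
Equation \eqref{eq:mean} also shows why $\tilde V$ is the right target. The next
statement is \cite[Proposition 2.1]{JXB21} specialized to our assumptions. It is
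not used in the proof of the main theorem.

\begin{prop}\label{prop:clt}
For fixed $\nu>0$, we have $\bar x_n\to x_\nu^*$ almost surely, and
$\sqrt n(\bar x_n-x_\nu^*)$ converges in distribution to $N(0,\tilde V)$.
\end{prop}

\section{Online Estimation of Asymptotic Covariance Matrix}\label{sec:online}

Let $1=a_1<a_2<\cdots$ be integers with $a_m=\lfloor Cm^\beta\rfloor$ for all large
$m$, where $C>0$. For $a_m\le i<a_{m+1}$, put $t_i=a_m$ and $l_i=i-t_i+1$. The
estimator of \cite{ZCW23,JXB21} is
\begin{equation}\label{eq:est}
\widehat\Sigma_n=\frac1{v_n}\sum_{i=1}^n
\Big(\sum_{k=t_i}^ix_k-l_i\bar x_n\Big)\Big(\sum_{k=t_i}^ix_k-l_i\bar x_n\Big)^T,
\qquad v_n=\sum_{i=1}^nl_i .
\end{equation}

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:f}--\ref{as:step} hold and that
$\beta>\frac1{1-\alpha}$, and put $\gamma=(1-\alpha)\beta-1$. Then for every
$\nu>0$ and $n\ge1$, with $M$ defined by $a_M\le n<a_{M+1}$,
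\begin{equation}\label{eq:main}
\E\|\widehat\Sigma_n-\tilde V\|\lesssim\tau^2\big(M^{-1/2}+M^{-\gamma}\big),
\qquad\text{where }\ \tau=1+\nu+\frac1{\nu\,n^{\alpha-1/2}} .
\end{equation}
\end{thm}

\begin{rmk}\label{rmk:implies}
Theorem~\ref{thm:main} implies \eqref{eq:jxb}, with a hidden constant that does not
depend on $\nu$. Indeed, fix $\nu$ and let $M$ be so large that
$\nu n^{\alpha-1/2}\ge1$ and $M^{\gamma/2}\ge2+\nu$. Then $\tau\le2+\nu$, and hence
\[
\tau^2M^{-1/2}\lesssim\sqrt{1+\nu^2+\nu^4}\,M^{-1/2},\qquad
\tau^2M^{-\gamma}\le\tau M^{-\gamma/2}\lesssim\sqrt{1+\nu+\nu^2}\,M^{-\gamma/2}.
\]
\end{rmk}

\begin{rmk}\label{rmk:assumptions}
Assumption~\ref{as:F} costs no generality compared with
\cite[Theorem 3.1]{JXB21}. In their notation,
$\kappa_\nu^2=1+\tilde\Sigma_1+C_d^3+\nu+(\nu+\nu^2+\nu^3)\tilde\Sigma_1$. The
constants $\tilde\Sigma_1$ and $C_d$ are defined through the bound
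$\|\nabla^2F(x,\zeta)\|\le H(\zeta)$ of their Assumption 2.1.4, and $C_d$ is finite
only if $H(\zeta)$ and $G_\nu(x_\nu^*,\zeta,u)$ have finite fourth moments. In that
case $uu^T\nabla F(x^*,\zeta)$ has a finite fourth moment, by \eqref{eq:Gstar}
below. So does its conditional mean given $\zeta$, which is $\nabla F(x^*,\zeta)$.
\end{rmk}

Since $M\asymp n^{1/\beta}$, the choices $\gamma=1$ and $\gamma=\frac12$ give the
following rates. The first is \cite[Corollary 3.1]{JXB21}.

\begin{coro}
In the setting of Theorem~\ref{thm:main}, suppose that $\nu n^{\alpha-1/2}\ge1$.
Then
\[
\E\|\widehat\Sigma_n-\tilde V\|\lesssim
\begin{cases}
(1+\nu^2)\,n^{-(1-\alpha)/4}&\text{if }\beta=\frac2{1-\alpha},\\[3pt]
(1+\nu^2)\,n^{-(1-\alpha)/3}&\text{if }\beta=\frac3{2(1-\alpha)}.
\end{cases}
\]
\end{coro}

\begin{proof}[\textbf{Proof Sketch of Theorem~\ref{thm:main}}]
By \eqref{eq:identity}, the $i$-th centered sum in \eqref{eq:est}, multiplied by
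$A$, is close to $Y_i=\sum_{k=t_i}^i\xi_k+y_{t_i-1}-y_i$. We make three
replacements. Passing to $Y_i$ costs $M^{-1/2}$, by the triangle inequality.
Replacing $Y_iY_i^T$ by its conditional mean at the start of the batch costs
$M^{-1/2}$, because the errors from different batches are orthogonal. Replacing
that conditional mean by $l_iS_\nu$ costs at most $M^{-1/2}+M^{-\gamma}$, where the
second term comes from the boundary values of $y$. The full proof is in
Appendix~\ref{app:online}.
\end{proof}

\section{Conclusion}
The error bound for the online batch-means estimator follows from a telescoping
identity, a fourth-moment bound, and orthogonality across batches. The zeroth-order
oracle enters only through Lemma~\ref{lem:oracle}. It would be interesting to know
whether the identity shortens the analysis for Markovian data \cite{RB23}, or that
of the de-biased estimator \cite{WZLW26}, to the same extent.

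\appendix

\section{Proofs for Section~\ref{sec:decomp}}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Since $\nabla^2f$ is bounded and continuous, we may differentiate twice under the
expectation. Thus $\nabla f_\nu(x)=\E\nabla f(x+\nu u)$ and
$\nabla^2f_\nu(x)=\E\nabla^2f(x+\nu u)$, and the latter has its spectrum in
$[\mu,L]$. Strong convexity and $\nabla f(x^*)=0$ give
\[
\mu\|x_\nu^*-x^*\|\le\|\nabla f_\nu(x^*)\|\le L\nu\,\E\|u\| .
\]
Next, $G_\nu(x,\zeta,u)=uu^T\int_0^1\nabla F(x+t\nu u,\zeta)\,dt$. Therefore
\begin{align}
\|G_\nu(x,\zeta,u)-G_\nu(x',\zeta,u)\|&\le\|u\|^2H(\zeta)\,\|x-x'\|,\notag\\
\|G_\nu(x_\nu^*,\zeta,u)-uu^T\nabla F(x^*,\zeta)\|
&\le\|u\|^2H(\zeta)\big(\|x_\nu^*-x^*\|+\nu\|u\|\big),\label{eq:Gstar}
\end{align}
and both fourth-moment bounds follow from the independence of $u$ and $\zeta$.
Finally, Gaussian integration by parts and $\E u=0$ give
\[
\nabla f_\nu(x)=\nu^{-1}\E[f(x+\nu u)u]=\E G_\nu(x,\zeta,u),\qquad
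\nabla^2f_\nu(x)=\nu^{-1}\E[\nabla f(x+\nu u)u^T].
\]
The last formula shows that $\nabla^2f_\nu$ is Lipschitz with constant
$\nu^{-1}L\,\E\|u\|$.
\end{proof}

The next two proofs use three facts about the step sizes. For every symmetric
matrix $Q$ with spectrum in $[\mu,L]$ and every $k\ge1$,
\begin{equation}\label{eq:steps}
\|\Id-\eta_kQ\|^2\le1-2\mu\eta_k+L^2\eta_k^2,\qquad
1\le\frac{\eta_k}{\eta_{k+1}}\le1+\frac1k,\qquad
\eta_k^2\le\frac{\eta^2}k .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Apply Lemma~\ref{lem:oracle} conditionally on $\cF_{k-1}$, and use
$\|\nabla f_\nu(x_{k-1})\|\le L\|\Delta_{k-1}\|$ and Taylor's theorem. This gives
\[
|g_k|_4\lesssim1+\nu,\qquad|\xi_k-g_k|_4\lesssim|\Delta_{k-1}|_4,\qquad
|r_k|_2\lesssim\nu^{-1}|\Delta_{k-1}|_4^2 .
\]
In particular, all iterates have finite fourth moments by induction, and it remains
to prove that $w_k\coloneqq|\Delta_k|_4^2/\eta_{k+1}\lesssim(1+\nu)^2$ for $k\ge0$.

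We have $\Delta_k=(\Id-\eta_kQ_k)\Delta_{k-1}+\eta_k\xi_k$, where
$Q_k=\int_0^1\nabla^2f_\nu(x_\nu^*+t\Delta_{k-1})\,dt$ is $\cF_{k-1}$-measurable.
By Lemma~\ref{lem:smooth}, \eqref{eq:steps} and
$|\xi_k|_4\lesssim1+\nu+|\Delta_{k-1}|_4$,
\[
|\Delta_k|_4^2\le(1-2\mu\eta_k+c\eta_k^2)\,|\Delta_{k-1}|_4^2
+c(1+\nu)^2\eta_k^2 .
\]
Dividing by $\eta_{k+1}$ and using \eqref{eq:steps} again, we get
\[
w_k\le(1-\mu\eta_k+c/k)\,w_{k-1}+c(1+\nu)^2\eta_k .
\]
Since $\|\Delta_0\|\le\|x_0-x^*\|+\|x^*-x_\nu^*\|\lesssim1+\nu$,
Lemma~\ref{lem:rec} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The update \eqref{eq:alg} reads
$\Delta_k=(\Id-\eta_kA)\Delta_{k-1}+\eta_k(r_k+\xi_k)$, that is,
\[
\eta_k^{-1}\Delta_k=y_{k-1}+r_k+\xi_k .
\]
Subtracting this from $\eta_{k+1}^{-1}\Delta_k=y_k+A\Delta_k$ gives
\eqref{eq:identity}. Multiplying it by $P_k=(\eta_k/\eta_{k+1})\Id-\eta_kA$ gives
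\eqref{eq:yrec}. By \eqref{eq:steps} and $\sqrt{1+t}\le1+t/2$,
\[
\|P_k\|\le\|\Id-\eta_kA\|+1/k\le1-\mu\eta_k+c/k .
\]
The two moment bounds follow from Lemma~\ref{lem:moments}, because
$\|\eta_k^{-1}\Id-A\|\lesssim k^\alpha$ and
$0\le\eta_{k+1}^{-1}-\eta_k^{-1}\lesssim k^{\alpha-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
By Lemma~\ref{lem:moments}, $\sum_k\E\|\Delta_k\|^4<\infty$. Hence $\Delta_k\to0$
almost surely, and the same holds for the averages. The $\xi_k-g_k$ are martingale
differences, so by Lemmas \ref{lem:moments} and \ref{lem:identity} the right side
of \eqref{eq:mean} differs from $\sum_{k\le n}g_k$ by
$O(n^{(1-\alpha)/2}+n^{\alpha/2}+n^{1-\alpha})=o(\sqrt n)$ in $L^2$, for fixed
$\nu$. Now apply the classical central limit theorem to the $g_k$.
\end{proof}

\section{Proofs for Section~\ref{sec:online}}\label{app:online}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
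Fix $n$, and let $b=n/M$ be the average batch length. For $1\le m\le M$, let
$I_m=\{k\le n:a_m\le k<a_{m+1}\}$, and let $n_m$ be its size. We have
$a_m\asymp m^\beta$, $n_m\lesssim m^{\beta-1}$ and $n\asymp M^\beta$. For
$0\le q\le\alpha$ the exponent $(1-q)\beta-1$ is positive, so
\begin{equation}\label{eq:batch}
\sum_{k\in I_m}k^{-q}\lesssim m^{(1-q)\beta-1}\le M^{(1-q)\beta-1}\asymp b\,n^{-q}.
\end{equation}
In particular $l_i\le n_m\lesssim b$ for $i\in I_m$. Also
$n^\alpha/b\asymp M^{-\gamma}\le1$, and $v_n\ge\frac12\sum_mn_m^2\ge nb/2$ by the
Cauchy-Schwarz inequality.

The definition of $\tau$ gives $\nu^{-1}(1+\nu)^2\le2\tau n^{\alpha-1/2}$. For
$k\le n$ we have $k^{\alpha/2-1}\le k^{-1/2}\le n^{\alpha-1/2}k^{-\alpha}$. Hence
Lemmas \ref{lem:moments}, \ref{lem:identity} and \ref{lem:smooth} yield, for
$0\le s\le j\le n$ and $1\le k\le n$,
\begin{equation}\label{eq:sizes}
\Big|\sum_{s<h\le j}\xi_h\Big|_4\lesssim\tau\sqrt{j-s},\qquad
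|y_j|_4\lesssim\tau n^{\alpha/2},\qquad
|r_k|_2+|e_k|_2\lesssim\tau n^{\alpha-1/2}k^{-\alpha}.
\end{equation}
For $1\le i\le n$, define
\[
X_i=A\Big(\sum_{k=t_i}^ix_k-l_i\bar x_n\Big),\qquad
Y_i=\sum_{k=t_i}^i\xi_k+y_{t_i-1}-y_i,\qquad
\Gamma_i=\E_{t_i-1}[Y_iY_i^T].
\]
By \eqref{eq:sizes} and $n^\alpha\lesssim b$, we have $|Y_i|_4\lesssim\tau\sqrt b$.
We bound separately the three sums in
\begin{equation}\label{eq:split}
\begin{aligned}
v_n(A\widehat\Sigma_nA-S_\nu)
&=\sum_{i=1}^n(X_iX_i^T-Y_iY_i^T)+\sum_{i=1}^n(Y_iY_i^T-\Gamma_i)
+\sum_{i=1}^n(\Gamma_i-l_iS_\nu)\\
&\eqqcolon T_1+T_2+T_3 .
\end{aligned}
\end{equation}
We twice use the following consequence of the Cauchy-Schwarz inequality:
\begin{equation}\label{eq:cs}
\E\|XX^T-YY^T\|\le|X-Y|_2\,(|X|_2+|Y|_2).
\end{equation}

\medskip\noindent\emph{Step 1: the remainder $T_1$.}
By \eqref{eq:sizes} and Lemma~\ref{lem:moments}, each term on the right side of
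\eqref{eq:mean} has $L^2$ norm $\lesssim\tau\sqrt n$. Thus
$|A(\bar x_n-x_\nu^*)|_2\lesssim\tau n^{-1/2}$. Summing \eqref{eq:identity} over
$t_i\le k\le i$ gives
\[
X_i-Y_i=\sum_{k=t_i}^ie_k-l_iA(\bar x_n-x_\nu^*).
\]
By \eqref{eq:sizes} and \eqref{eq:batch} with $q=\alpha$, it follows that
$|X_i-Y_i|_2\lesssim\tau bn^{-1/2}=\tau\sqrt{b/M}$. Hence
$|X_i|_2\lesssim\tau\sqrt b$, and \eqref{eq:cs} gives
\[
\E\|T_1\|\lesssim\tau^2\,nb\,M^{-1/2}.
\]

\medskip\noindent\emph{Step 2: the fluctuation $T_2$.}
Write $T_2=\sum_{m=1}^MD_m$ with $D_m=\sum_{i\in I_m}(Y_iY_i^T-\Gamma_i)$. The
matrix $D_m$ is $\cF_{a_{m+1}-1}$-measurable and $\E_{a_m-1}D_m=0$, so the $D_m$
are orthogonal in $L^2$ for the Frobenius inner product. Subtracting a conditional
mean does not increase the $L^2$ norm, and $\|Y_iY_i^T\|_F=\|Y_i\|^2$. Therefore
\[
\big(\E\|D_m\|_F^2\big)^{1/2}\le\sum_{i\in I_m}|Y_i|_4^2\lesssim\tau^2b^2,
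\]
and so
\[
\E\|T_2\|\le\Big(\sum_{m=1}^M\E\|D_m\|_F^2\Big)^{1/2}
\lesssim\tau^2b^2\sqrt M=\tau^2\,nb\,M^{-1/2}.
\]

\medskip\noindent\emph{Step 3: the conditional bias $T_3$.}
Fix $i$ and let $s=t_i-1$. For $s\le k\le i$, put $Z_k=\sum_{s<h\le k}\xi_h$ and
$W_k=\E_s[y_kZ_k^T]$. Then $Y_i=Z_i+(y_s-y_i)$. The $\xi_k$ are martingale
differences, $y_s$ is $\cF_s$-measurable, and $\E_s[g_kg_k^T]=S_\nu$ for $k>s$.
Expanding $Y_iY_i^T$ therefore gives
\begin{equation}\label{eq:bias}
\Gamma_i-l_iS_\nu=\sum_{k=t_i}^i\E_s[\xi_k\xi_k^T-g_kg_k^T]
+\E_s[(y_s-y_i)(y_s-y_i)^T]-W_i-W_i^T .
\end{equation}
By \eqref{eq:cs}, Lemma~\ref{lem:moments} and \eqref{eq:batch} with $q=\alpha/2$,
the sum over $k$ has expected norm $\lesssim\tau^2bn^{-\alpha/2}$. By
\eqref{eq:sizes}, the next term has expected norm $\lesssim\tau^2n^\alpha$.

To bound $W_i$, multiply \eqref{eq:yrec} on the right by
$Z_k^T=(Z_{k-1}+\xi_k)^T$ and apply $\E_s$. Since $y_{k-1}$, $r_k$ and $Z_{k-1}$
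are $\cF_{k-1}$-measurable, the terms linear in $\xi_k$ vanish. Thus $W_s=0$ and
\[
W_k=P_k\big(W_{k-1}+\E_s[r_kZ_{k-1}^T+\xi_k\xi_k^T]\big),\qquad s<k\le i .
\]
By \eqref{eq:sizes}, the conditional expectation in this formula has expected norm
at most
\[
|r_k|_2\,|Z_{k-1}|_2+|\xi_k|_2^2\lesssim\tau^2(n/k)^\alpha+\tau^2
\lesssim\eta_k\tau^2n^\alpha .
\]
Consequently
$\E\|W_k\|\le(1-\mu\eta_k+c/k)\,\E\|W_{k-1}\|+c\,\eta_k\tau^2n^\alpha$, and
Lemma~\ref{lem:rec} gives $\E\|W_i\|\lesssim\tau^2n^\alpha$. Summing
\eqref{eq:bias} over $i$, we obtain
\[
\E\|T_3\|\lesssim\tau^2\,nb\,\big(n^{-\alpha/2}+n^\alpha/b\big)
\lesssim\tau^2\,nb\,\big(M^{-1/2}+M^{-\gamma}\big),
\]
because $n^{-\alpha/2}\asymp M^{-\alpha\beta/2}$ and
$\alpha\beta>\alpha/(1-\alpha)>1$.

\medskip
Insert the three bounds in \eqref{eq:split} and divide by $v_n\ge nb/2$. Since
$\|\widehat\Sigma_n-\tilde V\|\le\mu^{-2}\|A\widehat\Sigma_nA-S_\nu\|$, this proves
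\eqref{eq:main}.
\end{proof}

\section{Technical Lemmas}

\noindent Both lemmas below are known, and we include their short proofs. The first
is the 2-smoothness of $L^4$ with a non-optimal constant (see \cite{Pin94,Rio09}).
The second is a form of Chung's lemma \cite{Chu54}.

\begin{lemma}\label{lem:smooth}
If the random vectors $X,Y$ have finite fourth moments and $\E[Y|X]=0$, then
$|X+Y|_4^2\le|X|_4^2+4|Y|_4^2$. Hence martingale differences $\xi_k$ satisfy
$|\sum_k\xi_k|_4^2\le4\sum_k|\xi_k|_4^2$.
\end{lemma}

\begin{proof}
Squaring $\|X+Y\|^2=\|X\|^2+2\langle X,Y\rangle+\|Y\|^2$ gives
\[
\|X+Y\|^4\le\|X\|^4+4\|X\|^2\langle X,Y\rangle+6\|X\|^2\|Y\|^2
+4\|X\|\|Y\|^3+\|Y\|^4 .
\]
The second term has mean zero. With $p=|X|_4$ and $q=|Y|_4$, H\"older's inequality
and $4pq^3\le2p^2q^2+2q^4$ yield
\[
\E\|X+Y\|^4\le p^4+8p^2q^2+3q^4\le(p^2+4q^2)^2 .
\]
The statement about martingale differences follows by induction.
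\end{proof}

\begin{lemma}\label{lem:rec}
Let $c,B\ge0$ and $0\le s\le i$. Suppose that the numbers $w_s,\dots,w_i\ge0$
satisfy
\[
w_k\le(1-\mu\eta_k+c/k)\,w_{k-1}+\eta_kB,\qquad s<k\le i .
\]
Then $w_i\le K(w_s+B)$, where $K$ depends only on $c,\mu,\eta,\alpha$.
\end{lemma}

\begin{proof}
Put $\bar w_k=\max\{w_k,2B/\mu\}$. Since $0<\alpha<1$, there is a $k_0$ such that
$c/k\le\mu\eta_k/2\le1$ for all $k>k_0$. For these $k$,
\[
w_k\le\Big(1-\frac{\mu\eta_k}2\Big)w_{k-1}+\frac{\mu\eta_k}2\cdot\frac{2B}\mu ,
\]
so $\bar w_k\le\bar w_{k-1}$. For $k\le k_0$ we have
$\bar w_k\le(1+c+\mu\eta)\bar w_{k-1}$. Hence
$w_i\le(1+c+\mu\eta)^{k_0}\bar w_s$.
\end{proof}

\end{document}
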